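# A Short Proof of Monnez's Convergence Theorem for Stochastic Gradient Processes with Matrix Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Monnez (2006) that $\nabla g(X_n)\to0$ almost surely for the process $X_{n+1}=X_n-A_n\nabla g(X_n)-A_nV_n$. The assumptions are his: a nonnegative $g$ with a quadratic upper bound, a continuity condition along the trajectory, summable bounds on the errors, and small, non-summable, positive definite random steps with bounded condition numbers. The proof consists of two one-step inequalities, each followed by the Robbins–Siegmund lemma. His second theorem is then deduced from the first.

*Key Words and Phrases:* Stochastic approximation, stochastic gradient, almost supermartingale, Moreau envelope

*AMS Subject Classification:* 62L20.

## 1 Introduction

Let $g:\mathbb R^p\to\mathbb R$ be differentiable, and consider the process

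$$X_{n+1}=X_n-A_n\nabla g(X_n)-A_nV_n,\qquad n\ge1,\tag{1}$$

where the step size $A_n$ is a random matrix and $V_n$ is a random error. Under the assumptions recalled in section 2.1, Monnez (2006) proved that $\nabla g(X_n)\to0$ almost surely. The stationary point need not be unique, $(X_n)$ need not be bounded, $\nabla g$ need not be Lipschitz continuous, and the errors may be biased.

A classical descent inequality shows that the gradient tends to $0$ along a subsequence. The difficulty is to pass to the whole sequence. The usual method is to control the accumulated noise and then study the stretches of time during which the gradient is large. It is followed by Monnez and, for scalar steps, by Bertsekas and Tsitsiklis (2000), Orabona (2020), and Li and Milzarek (2022).

We replace both stages by one inequality. It concerns a variable $U_n$ which is small when $X_n$ is close to a late iterate with a small gradient. This variable is an almost supermartingale, so it converges, and the subsequence identifies its limit as $0$.

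Throughout, $(T_n)$ is a filtration such that $X_1$ is $T_1$-measurable, $A_n$ is $T_n$-measurable and $V_n$ is $T_{n+1}$-measurable. Vectors carry the Euclidean norm and matrices the spectral norm. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues, and *a.s.* for almost surely. Conditional expectations are taken in the generalized sense, so that only conditional moments have to be finite. One result is used without proof.

**Robbins–Siegmund lemma (1971).** *Let $z_n,\beta_n,\xi_n,\zeta_n$ be finite, nonnegative, $T_n$-measurable random variables such that, a.s.,*

$$E[z_{n+1}\mid T_n]\le(1+\beta_n)z_n+\xi_n-\zeta_n\ \text{ for all } n,\qquad\sum_1^\infty(\beta_n+\xi_n)<\infty.$$

*Then a.s. $z_n$ has a finite limit and $\sum_1^\infty\zeta_n<\infty$.*

## 2 Main convergence theorem

### 2.1 Assumptions and theorem

Set

$$a_n=\|A_n\|,\qquad q_n=\|A_n^{1/2}\nabla g(X_n)\|^2,\qquad F_n=q_n/a_n,$$

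$$b_n=\|A_n^{1/2}E[V_n\mid T_n]\|^2,\qquad v_n=E[\|A_nV_n\|^2\mid T_n].$$

The assumptions and their labels are those of Monnez, who writes $F_n(X_n)$ for $F_n$.

(H1a) $g\ge0$.

(H1b) For some $L>0$ and all $x,y$, $\;g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+L\|y-x\|^2$.

(H1c) For almost every $\omega$ and every $\epsilon>0$, there are $\delta>0$, $K>0$ and $N$, which may depend on $\omega$ and $\epsilon$, such that $F_n\le KF_k+\epsilon$ whenever $n>k>N$ and $\|X_n-X_k\|<\delta$.

(H2) There are nonnegative adapted sequences $(B_n),(C_n),(D_n),(E_n)$, each a.s. summable, such that a.s.

(H2a) $b_n\le B_ng(X_n)+C_n$;

(H2b) $v_n\le D_ng(X_n)+E_n$.

(H4a) Every $A_n$ is a.s. symmetric and positive definite, so that $a_n=\lambda_{\max}(A_n)$.

(H4b) $\sup_na_n<\min(\frac12,\frac1{4L})$ a.s.

(H4c) $\sum_1^\infty a_n=\infty$ a.s.

(H4d) $\kappa:=\sup_n\lambda_{\max}(A_n)/\lambda_{\min}(A_n)<\infty$ a.s.

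**Theorem 1.** *(a) Under H1a, b, H2a, b and H4a, b, a.s. $g(X_n)$ has a finite limit and $\sum_1^\infty q_n<\infty$.*

*(b) If H1c and H4c are added, then $F_n\to0$ a.s. If H4d is added too, then $\nabla g(X_n)\to0$ a.s. In that case, if $(X_n)$ stays in a compact set on which $\nabla g$ is continuous, the distance from $X_n$ to $\{\nabla g=0\}$ tends to $0$ a.s.*

This is theorem 1 of Monnez (2006), except that H4d is not required here for $F_n\to0$. Part (a) is the standard descent computation, which we carry out as he does. The simplification is in part (b). The original proof of that part introduces an averaged error process, shows that it tends to $0$, shifts $X_n$ by it, and bounds the displacement of the shifted process over each excursion of $F_n$ above a threshold.

For scalar steps and a Lipschitz gradient, the simplest earlier proof that we know is that of Orabona (2020); see also Liu and Yuan (2022, section 4). After part (a), it needs the convergence of the noise series, an estimate of increments over arbitrarily many steps, and a lemma on real sequences proved by contradiction from excursions between two levels. The proof below needs none of these three steps, and covers matrix steps under H1c.

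### 2.2 Lemma

Write $\Delta_n=X_{n+1}-X_n$. Under H4a, the Cauchy–Schwarz inequality and (1) give

$$2|\langle x,A_ny\rangle|\le\|A_n^{1/2}x\|^2+\|A_n^{1/2}y\|^2,\qquad E[\|\Delta_n\|^2\mid T_n]\le2a_nq_n+2v_n.\tag{2}$$

Define

$$U_n=\min_{1\le k\le n}\Big\{F_k+\frac1k+\|X_n-X_k\|^2\Big\},\tag{3}$$

and let $k_n$ be the smallest index attaining the minimum. Both $U_n$ and $k_n$ are $T_n$-measurable.

**Lemma 2.** *Under H4a, b, c, if $\sum_1^\infty(q_n+b_n+v_n)<\infty$ a.s., then $U_n\to0$ a.s.*

**Proof.** Let $Z_n=X_n-X_{k_n}$, a $T_n$-measurable vector. Comparing with the index $k=n$ in (3), we get

$$F_{k_n}+\frac1{k_n}+\|Z_n\|^2=U_n\le F_n+\frac1n.\tag{4}$$

As $k_n\le n$, this gives $\|Z_n\|^2\le F_n$, hence $\|A_n^{1/2}Z_n\|^2\le a_nF_n=q_n$.

The index $k_n$ is still admissible at time $n+1$, so

$$U_{n+1}\le F_{k_n}+\frac1{k_n}+\|Z_n+\Delta_n\|^2=U_n-2\langle Z_n,A_n\nabla g(X_n)\rangle-2\langle Z_n,A_nV_n\rangle+\|\Delta_n\|^2.$$

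Take conditional expectations and bound the last three terms by (2), using $2a_n<1$:

$$E[U_{n+1}\mid T_n]\le U_n+2q_n+(q_n+b_n)+(q_n+2v_n).$$

By the Robbins–Siegmund lemma, $U_n$ converges a.s. Since $\sum a_nF_n=\sum q_n<\infty$ while $\sum a_n=\infty$, we have $\liminf F_n=0$ a.s. By (4), the limit of $U_n$ is $0$. ■

Two known ideas lie behind this lemma. Bottou (1998) applies a supermartingale argument a second time, to $\|\nabla g(X_n)\|^2$ itself. He needs a second order expansion of $\|\nabla g\|^2$, and works with a three times differentiable $g$ and confined iterates.

The quadratic minimization in (3) is the envelope of Moreau (1965). The envelope of the objective serves as a Lyapunov function in Davis and Drusvyatskiy (2019), who likewise reuse the previous minimizer, and in the almost sure analysis of convex problems by Ou, Paudice and Wang (2026). See Chen and Maguluri (2026) for envelopes of squared norms.

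The step that we have not seen elsewhere is to take the envelope of the stationarity measure $F_k$ over the past trajectory. This supplies the quadratic upper bound that Bottou's argument needs, without any regularity of $\nabla g$.

### 2.3 Proof of the theorem

**Proof.** (a) By H1b and (1),

$$g(X_{n+1})\le g(X_n)-q_n-\langle\nabla g(X_n),A_nV_n\rangle+L\|\Delta_n\|^2.$$

Take conditional expectations, and use (2) and then H2:

$$\begin{aligned}E[g(X_{n+1})\mid T_n]&\le g(X_n)-q_n+\tfrac12(q_n+b_n)+2L(a_nq_n+v_n)\\&\le(1+\tfrac12B_n+2LD_n)\,g(X_n)+\tfrac12C_n+2LE_n-(\tfrac12-2La_n)\,q_n.\end{aligned}$$

We have $g\ge0$ and, by H4b, $\inf_n(\frac12-2La_n)>0$ a.s. The Robbins–Siegmund lemma yields (a).

(b) By (a), $g(X_n)$ is a.s. bounded, so H2 gives $\sum(b_n+v_n)<\infty$ a.s. Lemma 2 applies, and $U_n\to0$ means that

$$F_{k_n}\to0,\qquad k_n\to\infty,\qquad\|X_n-X_{k_n}\|\to0.$$

Fix $\omega$ for which these limits and H1c hold. Given $\epsilon>0$, take $\delta,K,N$ from H1c. For all large $n$ we have $k_n>N$ and $\|X_n-X_{k_n}\|<\delta$, so

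$$F_n\le\max(K,1)\,F_{k_n}+\epsilon,$$

by H1c if $k_n<n$, and trivially if $k_n=n$. Thus $\limsup F_n\le\epsilon$ for every $\epsilon>0$, that is, $F_n\to0$.

Under H4d, the definition of $F_n$ gives

$$F_n\le\|\nabla g(X_n)\|^2\le\kappa F_n,\tag{5}$$

so $\nabla g(X_n)\to0$. Finally, suppose that $(X_n)$ stays in a compact set on which $\nabla g$ is continuous. Then every cluster point of $(X_n)$ is a zero of $\nabla g$, and the distance from a bounded sequence to its set of cluster points tends to $0$. ■

## 3 Second convergence theorem

In Monnez's second result, H2 gives way to conditions on the averaged errors

$$W_1=0,\qquad W_{n+1}=(I-A_n)W_n+A_nV_n.$$

Put $Y_n=X_n+W_n$ and consider:

(H1b') $\|\nabla g(x)-\nabla g(y)\|\le L\|x-y\|$ for all $x,y$.

(H3a) $W_n\to0$ a.s.

(H3b) $\sum_1^\infty\|A_n^{1/2}W_n\|^2<\infty$ a.s.

**Theorem 3.** *(a) Under H1a, b', H3b and H4a, b, d, a.s. $g(Y_n)$ has a finite limit, $\sum_1^\infty\|A_n^{1/2}\nabla g(Y_n)\|^2<\infty$ and $\sum_1^\infty q_n<\infty$.*

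*(b) If H3a and H4c are added, all the conclusions of theorem 1(b) hold.*

This is theorem 3 of Monnez (2006), where it is proved by a separate descent computation. It is enough to apply theorem 1 to $(Y_n)$.

**Proof.** The process $(Y_n)$ is of the form (1):

$$Y_{n+1}=Y_n-A_n\nabla g(Y_n)-A_n\tilde V_n,\qquad\tilde V_n=\nabla g(X_n)-\nabla g(Y_n)+W_n.$$

The error $\tilde V_n$ is $T_n$-measurable and $\|\tilde V_n\|\le(L+1)\|W_n\|$. By H3b and H4d, the sequence $w_n=a_n\|W_n\|^2\le\kappa\|A_n^{1/2}W_n\|^2$ is a.s. summable. As $a_n<1$, H2 holds for $(Y_n)$ with $B_n=D_n=0$ and $C_n=E_n=(L+1)^2w_n$. Also, H1b' implies H1b.

Let $\tilde q_n$ and $\tilde F_n$ be the analogues of $q_n$ and $F_n$ for $(Y_n)$. Theorem 1(a) and the bound $q_n\le2\tilde q_n+2L^2w_n$ prove (a).

By H1b' and (5) for $(Y_n)$,

$$\tilde F_n\le\|\nabla g(Y_n)\|^2\le2\kappa\tilde F_k+2L^2\|Y_n-Y_k\|^2,$$

so $(Y_n)$ satisfies H1c. Theorem 1(b) and H3a then give $\|\nabla g(X_n)\|\le\|\nabla g(Y_n)\|+L\|W_n\|\to0$ a.s. Hence $F_n\to0$ by (5), and the statement on the distance follows as in section 2.3. ■
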